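# Reconstruction from an average persistence landscape: two diagrams versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubenik showed how to recover finitely many persistence diagrams from their average persistence landscape when, among other assumptions, its critical points contain no accidental three-term arithmetic progression. We determine what happens without this arithmetic assumption. Call a set of diagrams *admissible* if each has distinct endpoints and a connected bipartite graph, and no two share a critical point. Among admissible pairs, the average landscape determines the pair, which can be computed in polynomial time. In contrast, for each fixed $N\ge3$, the satisfying assignments of any Boolean circuit correspond bijectively, in polynomial time, to the admissible sets of $N$ diagrams with a certain average. Hence it is coNP-complete to decide whether an admissible triple is the only one with its average. Even if it is promised to be the only one, it cannot be approximated in polynomial time to within a bottleneck distance of $1/2000$ of the range of its endpoints, unless NP = RP.

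## 1. Introduction

The persistence landscape [4] replaces a persistence diagram by a sequence of piecewise linear functions. No information is lost in this step, and the resulting functions can be averaged. One would like to know how much of a sample of diagrams can be read from its average.

Bubenik [5, Theorem 5.11] showed that the answer can be all of it. The critical points of a landscape come in triples $a,\frac{a+b}2,b$. If the critical points of the average contain no other three-term arithmetic progressions, then listing the progressions produces a graph whose components are the individual diagrams. The remaining assumptions ensure that no critical points cancel and that each diagram gives a single component. We call sets of diagrams satisfying these remaining assumptions *admissible* (Definition 2.1).

The average of an admissible set displays every endpoint, every midpoint, and the landscape function to which each belongs. So one might hope that a better algorithm would make the arithmetic assumption unnecessary, at least for a bounded number of diagrams. We show that this is true for two diagrams (Theorem 3.1) and false for three.

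Our main result (Theorem 5.3) is that for each fixed $N\ge3$, the admissible sets of $N$ diagrams with a prescribed average can encode the satisfying assignments of an arbitrary Boolean circuit. The encoding is bijective and uses integer endpoints of polynomial magnitude. Therefore, unless P = NP, no efficiently testable condition describes exactly which admissible triples are determined, among admissible triples, by their average (Corollary 5.4). Furthermore, unless NP = RP, a triple that is so determined cannot be efficiently recovered, even up to a fixed relative error (Theorem 6.1).

These are worst-case results. Throughout, as in [5], a set of diagrams is compared only with other sets satisfying the same assumptions.

### Related work

The closest earlier work is [5], from which we take the bipartite graph of a diagram and the idea of identifying endpoints from their midpoints. For a single diagram, the local extrema of the landscape are described in [2], and the functions that are landscapes are characterized in [1]. An invertible landscape for measures, which differs from the average landscape, is introduced in [11].

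For diagrams with one bar each, reconstruction is a form of numerical three-dimensional matching. That problem is strongly NP-complete [7], also under reductions that preserve the number of solutions [3]. Similarly, lattice sets are easy to reconstruct from X-rays in two directions and hard to reconstruct from three [6]. The matching problem gives hardness only when the number of diagrams grows. Here the number is fixed, and information has to be carried between the bars of just three diagrams. Passing information along crossing intervals is familiar from hardness proofs for coloring circle graphs [8, 9]. The main new ingredient is a device (Proposition 4.4) that hides the endpoints of long bars and lets two bits cross without interacting.

### Outline of the paper

Section 2 describes the information in the average landscape of an admissible set. Section 3 treats two diagrams. Section 4 turns systems of constraints into reconstruction problems for three diagrams, and Section 5 uses these to encode circuits. Section 6 treats approximate reconstruction.

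## 2. Background

### 2.1. Persistence diagrams and landscapes

A *diagram* $D$ is a finite multiset of *bars* $(a,b)$ with $-\infty<a<b<\infty$. We call $a$ a *birth* and $b$ a *death*. The *tent* of $(a,b)$ is the function $\max(0,\min(t-a,b-t))$, and $\lambda_k(D)(t)$ is the $k$th largest value of the tents at $t$, or $0$ if there are fewer than $k$ bars. The *average landscape* of $D_1,\dots,D_N$ is the sequence of functions $\frac1N\sum_i\lambda_k(D_i)$, $k\ge1$. As input to an algorithm, it is given by the critical points and changes of slope of each function.

### 2.2. Admissible sets of diagrams

Following [5], $D$ is *generic* if its endpoints are distinct. Its *bipartite graph* $B(D)$ then has the endpoints as vertices and has two types of edges: the bars, and a *crossing* $(a',b)$ for each pair of bars $(a,b),(a',b')$ with $a<a'<b<b'$. Let $C(D)$ consist of the endpoints of $D$ and the midpoints of the edges.

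**Definition 2.1.** A set $\{D_1,\dots,D_N\}$ of nonempty diagrams is *admissible* if each $D_i$ is generic, each $B(D_i)$ is connected, and the sets $C(D_i)$ are pairwise disjoint.

Thus we keep conditions (1) and (2) of [5, Definition 5.9] and drop condition (3), which concerns arithmetic progressions. The connectivity assumption needs a comment.

**Example 2.2.** In [5], a diagram is called connected if the intersection graph of its bars is connected. Lemma 5.7 there asserts that this is equivalent to connectivity of $B(D)$, but this fails for nested bars. Let $I$ and $J$ be bars that both contain a bar $K$, with all six endpoints linearly independent over $\mathbb Q$. Then $\{\{I,K\},\{J\}\}$ and $\{\{I\},\{J,K\}\}$ satisfy the stated hypotheses of [5, Theorem 5.11] and have the same average. The proof of that theorem uses connectivity of $B(D)$ and is valid under that assumption, so this is the assumption we adopt.

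### 2.3. Critical points and records

The *level* of an endpoint $v$, or of an edge $(a,b)$, of a generic diagram is the number of its closed bars that contain $v$, or $[a,b]$. Edges and levels depend only on the order of the endpoints. The following is [5, Lemma 5.8] with levels included; see also [2].

**Lemma 2.3.** *For generic $D$, the corners of the graph of $\lambda_k(D)$ are:*

1. *a* foot *$(v,0)$ for each endpoint $v$ of level $k$, where the slope changes by $+1$;*
2. *a* peak *$(\frac{a+b}2,\frac{b-a}2)$ for each edge $(a,b)$ of level $k$, where the slope changes by $-2$;*
3. *a* valley *$(\frac{a+b}2,\frac{b-a}2)$ for each crossing $(a,b)$ of level $k+1$, where the slope changes by $+2$.*

*Proof.* A point $(t,h)$ with $h>0$ lies on or below the tent of $(a,b)$ exactly when $[t-h,t+h]\subset[a,b]$. By genericity, it lies on at most one rising side and at most one falling side of a tent. It lies on one of each exactly when $(t-h,t+h)$ is an edge.

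For a bar of level $k$, one tent has its apex there and $k-1$ tents pass strictly above. For a crossing of level $k$, two tents cross there and $k-2$ pass strictly above. The maximum of the two has a valley and their minimum has a peak. Finally, at an endpoint of level $k$, one tent starts or ends and $k-1$ are positive. ∎

A *mark* consists of a type (endpoint, bar or crossing), a position $c\in\mathbb R$, and a positive integer level, which is at least $2$ for a crossing. A *record* is a finite multiset of marks. It is *separated* if the positions are pairwise distinct. The record of a set of generic diagrams has one mark for each endpoint and each edge of each diagram, an edge being placed at its midpoint. If this record is separated, then the sets $C(D_i)$ are disjoint.

For any record $\rho$, define
$$F^\rho_k(t)=\sum_{\substack{\text{endpoints}\\ \text{of level }k}}(t-c)_+\;-\;2\sum_{\substack{\text{bars and crossings}\\ \text{of level }k}}(t-c)_+\;+\;2\sum_{\substack{\text{crossings}\\ \text{of level }k+1}}(t-c)_+ .\tag{2.4}$$

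**Lemma 2.5.** *The record of an admissible set of $N$ diagrams can be read from its average landscape. If $\rho$ is separated, then such a set has average $F^\rho/N$ if and only if its record is $\rho$.*

*Proof.* By Lemma 2.3, a set with record $\rho$ has average $F^\rho/N$. If $\rho$ is separated, or is the record of an admissible set, then for each $k$ no position occurs twice in (2.4). The changes of slope $+1,-2,+2$ then identify the three sums, and hence $\rho$. ∎

### 2.4. Sidon sets

A set of integers is *Sidon* if each sum $s+s'$ of its elements, with $s=s'$ allowed, determines $\{s,s'\}$. The powers of $2$ form a Sidon set, and so do the powers of $3$ together with $0$. The numbers $\sigma_i=i+2ni^2$, $1\le i\le n$, also form one, since $\sigma_i+\sigma_j$ determines first $i+j$ and then $i^2+j^2$.

## 3. Reconstruction of two diagrams

In this section we show that two diagrams need no arithmetic assumption, and we identify the ambiguity that appears with three.

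**Theorem 3.1.** *Distinct admissible pairs have distinct average landscapes. An admissible pair can be computed from its average in polynomial time.*

*Proof.* By Lemma 2.5 we know the position, level and kind of every corner of the two landscapes. It suffices to find the heights of the peaks. Indeed, a peak $(c,h)$ gives the edge $(c-h,c+h)$, the components of the resulting graph are $B(D_1)$ and $B(D_2)$, and the record says which edges are bars.

We use downward induction on the level $k$. Feet have height $0$. A valley of $\lambda_k(D_i)$ is the unique peak of level $k+1$ at its position, so its height is known. Sweep from left to right, keeping track of the unordered pair of affine functions that agree with $\lambda_k(D_1)$ and $\lambda_k(D_2)$ between corners. Initially both are $0$, and exactly one changes at each corner.

At a foot $(c,0)$, if one function is $c-t$, then it must become $0$. Otherwise a function $0$ becomes $t-c$. At a valley $(c,h)$, the function $c+h-t$ becomes $t-c+h$. At a peak with position $c$, a function $t-a$ becomes $2c-a-t$. So the only choice occurs at a peak where the functions are $t-a$ and $t-a'$ with $a\ne a'$.

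In that case let $c'$ be the position of the next corner. If this corner is not a peak, then it has known height and lies on the new falling line, which decides the choice. If it is a peak, then afterwards both functions are falling. Their zeros form one of the sets
$$\{2c-a,\ 2c'-a'\},\qquad\{2c-a',\ 2c'-a\}.$$
These sets are disjoint, because $a\neq a'$ and $c\ne c'$. The following corner is a foot or a valley on one of the two falling lines, and its known height decides the choice. ∎

**Example 3.2.** Regard each of the bars $(0,11),(1,12),(2,10)$ as a diagram, and do the same for $(0,12),(1,10),(2,11)$. These two admissible triples have the same record, and hence the same average.

Every ambiguity in matching three births with three deaths has this form.

**Lemma 3.3.** *Let $X,Y\subset\mathbb R$ have three elements each. Two different bijections $X\to Y$ give the same multiset of sums if and only if $Y$ is a translate of $X$ and, after this translation, they are the two $3$-cycles of $X$. In that case the three sums are distinct.*

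*Proof.* Write the first bijection as $x_i\mapsto y_i$, $i\in\mathbb Z/3$. The second cannot differ from it by a transposition, since $x_i+y_i$ equals neither $x_i+y_j$ nor $x_j+y_i$ for $j\neq i$. After renumbering, it is $x_i\mapsto y_{i+1}$. For the same reason we must have $x_i+y_i=x_{i+1}+y_{i-1}$. So $y_i-x_{i+1}$ is independent of $i$, as required. Conversely, both $3$-cycles of $X$ give the three sums $x_i+x_j$ with $i\ne j$. ∎

## 4. Triples of diagrams as solutions of constraints

In this section we place a variable in $\mathbb Z^3$ at each vertex of a bipartite graph $B(D_0)$ and a constraint on each edge. We then realize the solutions as the admissible triples with a given record.

### 4.1. Germs and terminals

A *birth germ* is a finite set of bounded bars together with one bar $(x,\infty)$, all finite endpoints being distinct. We call $x$ its *root*. Its graph, levels and record are defined as before. The unbounded bar counts toward crossings and levels, but it is not an edge, and $\infty$ is not a vertex. A *death germ* is the mirror image of a birth germ under $t\mapsto-t$.

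**Definition 4.1.** A *birth terminal* is a separated record $\tau$, with endpoints at integers and edges at half-integers, such that

1. in every ordered triple of birth germs with record $\tau$, each germ has a connected graph, and
2. such a triple is determined by its vector of roots.

The vectors of roots that occur are the *values* of $\tau$. *Death terminals* are defined in the same way.

Each value has distinct entries, and the set of values is invariant under permutation of coordinates. The simplest example is the *plain terminal* on a set of three integers. It consists of three endpoint marks of level $1$, and its values are the six orderings of the set.

### 4.2. Patterns

**Definition 4.2.** A *pattern* consists of a generic diagram $D_0$ with $B(D_0)$ connected, a terminal $\tau_v$ of the appropriate kind at each endpoint $v$, and a *target* set $S_e$ of three integers for each edge $e$. A *solution* is a choice of a value $x_v$ of each $\tau_v$ such that, for each edge $e=(a,b)$, the entries of $x_a+x_b$ form the set $S_e$.

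**Proposition 4.3.** *Consider a pattern with $n$ endpoints, and an integer $w\geq1$ such that all positions in its terminals and all elements of its targets lie in $[-w,w]$. One can compute in polynomial time a separated record $\rho$, with half-integer positions of size $O(wn^3)$, such that the admissible triples with record $\rho$ correspond bijectively to the solutions, taken up to simultaneous permutation of coordinates.*

*Proof.* Move the endpoints of $D_0$, in order, to $10w\sigma_1,\dots,10w\sigma_n$ (Section 2.4). Then the midpoints $\frac{u+v}2$ of different unordered pairs of endpoints, with $u=v$ allowed, are at least $5w$ apart. Let $\rho$ consist of the following marks.

* For each endpoint $v$, take the marks of $\tau_v$, translate them by $v$, and raise their levels by $\operatorname{level}(v)-1$.
* For each edge $e=(a,b)$ and each $s\in S_e$, take a mark at $\frac{a+b+s}2$ with the type and level of $e$.

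This record is separated.

Call $[v-w,v+w]$ the *window* of $v$. Call a bar *long* if its ends lie in different windows. Say that a generic diagram has *shape* $D_0$ if its endpoints lie in the windows and its long bars correspond bijectively, via their windows, to the bars of $D_0$. Such a diagram amounts to a choice of one germ in each window.

Let the roots of these germs be $v+\xi_v$. The marks in the window of $v$ are those of the germ, with levels raised by the $\operatorname{level}(v)-1$ long bars that cover the window. An edge joining different windows is contained only in long bars. So the remaining marks are one for each edge $e=(a,b)$ of $B(D_0)$, at $\frac{a+b+\xi_a+\xi_b}2$, with the type and level of $e$.

Hence an ordered triple of diagrams of shape $D_0$ has record $\rho$ exactly when its germs at each $v$, translated by $-v$, have record $\tau_v$ and their roots form a solution. By Definition 4.1, each solution comes from exactly one such triple. The triple is admissible because $\rho$ is separated and both $B(D_0)$ and the graphs of the germs are connected.

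It remains to show that any three generic diagrams with record $\rho$ have shape $D_0$. Their endpoints lie in the windows. A bar with ends in the windows of $u$ and $v$ has its midpoint within $w$ of $\frac{u+v}2$, so its mark determines $\{u,v\}$. Thus there are exactly three long bars for each bar $e$ of $D_0$, and no others. These three have the same level $k$. If two belonged to the same diagram, then its function $\lambda_k$ would have two peaks within $w$ of the midpoint of $e$, with a valley or foot between them. But $\rho$ has no crossing or endpoint mark there. So each diagram contains exactly one of the three. ∎

### 4.3. A terminal with two states

A plain terminal reveals the set of roots. We now construct one that does not. Fix an integer $R\ge10^4$ and let $P=(2R,4R,16R)$.

**Proposition 4.4.** *Let $d=(1,0,-1)$ or $d=(-1,2,-1)$, and let $o\in\mathbb Z^3$ with $\|o\|_\infty\le R/100$. There is a birth terminal, with positions in $[0,65R]$, whose values are exactly the permutations of $P+o$ and of $P+o+d$.*

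*Proof.* **The endpoints.** For $j=1,2,3$ define $p_j:\mathbb Z/3\to\mathbb Z$ by
$$(p_j(0),p_j(1),p_j(2))=\begin{cases}(0,\,d_j,\,10j)&\text{if }d_j\ne0,\\ (20,\,40,\,0)&\text{if }d_j=0.\end{cases}$$
The three images have different diameters, so none is a translate of another. Also, each of $p_1+p_2$ and $p_2+p_3$ takes three distinct values.

Let $P'=(8R,32R,64R)$ and $q=(R,R-1,R+1)$. For both choices of $d$, the vector $q+d$ is a permutation of $q$. Put
$$a_j(i)=P_j+o_j+p_j(i),\qquad z_j(i)=P'_j+p_j(i).$$
These numbers form seven *sites* of three points each, namely $Q=\{q_1,q_2,q_3\}$, $A_j=\{a_j(i)\}_i$ and $Z_j=\{z_j(i)\}_i$. The sites occur in the order
$$Q<A_1<A_2<Z_1<A_3<Z_2<Z_3,$$
and they lie within $R/50$ of $R,2R,4R,\dots,64R$. By the Sidon property, the midpoint of two of these points determines their sites.

**Two triples of germs.** For $\varepsilon\in\{0,1\}$ and $c\in\{1,2,3\}$, read a word $i_0i_1i_2i_3$ from the following table.

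| $d$ | $\varepsilon$ | $c=1$ | $c=2$ | $c=3$ |
|---|---|---|---|---|
| $(1,0,-1)$ | 0 | 0112 | 1220 | 2001 |
| $(1,0,-1)$ | 1 | 1002 | 0221 | 2110 |
| $(-1,2,-1)$ | 0 | 0120 | 2012 | 1201 |
| $(-1,2,-1)$ | 1 | 1021 | 2102 | 0210 |

In each row, every place in the word takes all three values. We have $i_j=i_{j-1}+(-1)^\varepsilon$ if $d_j\ne0$, and $i_j=i_{j-1}$ if $d_j=0$. Consider the three intervals $(a_j(i_{j-1}),z_j(i_j))$. The $c$th of them is
$$(a,z)=\big(P_c+o_c+\varepsilon d_c,\ \ P'_c+(1-\varepsilon)d_c\big).\tag{4.5}$$
Let $G_c^\varepsilon$ be the germ consisting of the other two intervals and the bars $(q_c+\varepsilon d_c,\,z)$ and $(a,\infty)$.

This germ has one endpoint in each site, with levels $1,2,3,3,3,3,2$ from left to right. Its edges are:

* a bar of level $1$ from $Q$ to $Z_c$;
* for each $j$, an edge of level $2$ from $A_j$ to $Z_j$, which is a crossing if $j=c$ and a bar otherwise;
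* crossings of level $3$ from $A_2$ to $Z_1$ and from $A_3$ to $Z_2$.

In particular its graph is connected.

The record $\tau$ of $(G_1^\varepsilon,G_2^\varepsilon,G_3^\varepsilon)$ does not depend on $\varepsilon$. Indeed, both triples use all 21 points, and they have the same edges of level $3$. The edges from $A_j$ to $Z_j$ have the same three midpoints by Lemma 3.3. By (4.5), the midpoint of the crossing among them is independent of $\varepsilon$, and so is the midpoint of the bar from $Q$ to $Z_j$. Edges joining the same two sites have distinct midpoints, so $\tau$ is separated. The vector of roots is $P+o+\varepsilon d$.

**There are no other triples.** Take any three birth germs with record $\tau$. The marks determine the sites joined by each edge. The nine bounded bars use all of $Q$, all of each $Z_j$, and two points of each $A_j$. The remaining points of the $A_j$ are therefore the roots. So each site consists only of births or only of deaths. Two consecutive births of one germ have different levels, as do two consecutive deaths. Hence each germ has exactly one point in each site.

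It follows that the three edges from $A_{j+1}$ to $Z_j$ form a bijection, and by Lemma 3.3 it is $i\mapsto i$. The three edges from $A_j$ to $Z_j$ also form a bijection. By the same lemma it is $i\mapsto i$ if $d_j=0$, and otherwise it is $i\mapsto i+(-1)^{\varepsilon_j}$ for some $\varepsilon_j\in\{0,1\}$. If $d_j=0$, choose $\varepsilon_j$ arbitrarily.

The crossing from $A_j$ to $Z_j$ is identified by its mark, and it ends at $P'_j+(1-\varepsilon_j)d_j$. The other two points of $Z_j$ are the deaths of bars from $A_j$. So the bar from $Q$ to $Z_j$ ends at the same point as this crossing, and its mark shows that it starts at $q_j+\varepsilon_jd_j$. These three starting points make up $Q$, and therefore $\sum_j\varepsilon_jd_j=0$.

For both choices of $d$, this forces the $\varepsilon_j$ with $d_j\ne0$ to have a common value $\varepsilon$. All the edges are now those of the germs $G^\varepsilon_c$. Since these have connected graphs and one root each, they are the given germs in some order. ∎

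## 5. Boolean circuits as average landscapes

In this section we prove the main theorem.

### 5.1. Switches

Let $\ell$ be an even integer with $0\le\ell\le R/100-2$. Proposition 4.4 and its mirror image give a birth terminal and a death terminal whose values are, respectively, the permutations of
$$\alpha(\ell,\varepsilon)=P+(0,0,\ell)+\varepsilon(1,0,-1),\qquad \beta(\ell,\varepsilon)=-P+(0,2,1-\ell)+\varepsilon(1,-2,1),$$
where $\varepsilon\in\{0,1\}$. We call these terminals *switches* with *label* $\ell$. A value of a switch consists of a permutation, called its *frame*, and a *bit* $\varepsilon$.

An edge from a birth switch with label $\ell$ to a death switch with label $\ell'$ will always have the target $\{0,\,2,\,1+\ell-\ell'\}$. This set has three elements because the last is odd.

**Lemma 5.1.** *If $\ell=\ell'$, then the constraint on such an edge says exactly that the frames are equal. If $\ell\ne\ell'$, then it says exactly that the frames are equal and the bits are equal.*

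*Proof.* If the frames differ, then some entry of the sum exceeds $R$ in absolute value and is not in the target. Otherwise, put $t=\ell-\ell'$. For $(\varepsilon,\varepsilon')=(0,0),(1,1),(1,0),(0,1)$, the sum $\alpha(\ell,\varepsilon)+\beta(\ell',\varepsilon')$ is, respectively,
$$(0,2,1+t),\qquad(2,0,1+t),\qquad(1,2,t),\qquad(1,0,2+t).$$
The first two always give the target. The last two do so exactly when $t=0$. ∎

Thus the labels let us choose, edge by edge, between copying a bit and ignoring it.

**Lemma 5.2.** *Let $v_1<\dots<v_r$, $r\ge2$, be consecutive endpoints of a pattern, all carrying switches. If $R$ is large enough to supply the labels, one can add $2r-1$ bars with switches, in an arbitrarily small neighborhood of $[v_1,v_r]$, with the following effect. The new solutions restrict bijectively to those old solutions in which $v_1,\dots,v_r$ have the same frame and $v_1$ and $v_r$ have the same bit.*

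*Proof.* Put disjoint small bars $I_i$ around the points $v_i$. For $i<r$, add a bar that starts in $I_i$ to the right of $v_i$ and ends in $I_{i+1}$ to the left of $v_{i+1}$. The new endpoints form a path in the bipartite graph. The only other new edges join each $v_i$ to one endpoint $v_i^*$ of $I_i$.

For $1<i<r$, give $v_i^*$ the label of $v_i$. Give all other new endpoints distinct unused labels. Adjacent vertices of the path have different labels, so by Lemma 5.1 the whole path has one frame and one bit. The remaining edges say that this frame is that of every $v_i$, and that this bit is that of $v_1$ and of $v_r$. ∎

### 5.2. The encoding

**Theorem 5.3.** *Fix $N\ge3$. From a Boolean circuit $\varphi$ one can compute in polynomial time a sequence $F$ of piecewise linear functions such that the admissible sets of $N$ diagrams with average landscape $F$ are in bijection with the satisfying assignments of $\varphi$. The bijection and its inverse are computable in polynomial time. The critical points of $F$ are half-integers, and the endpoints of the diagrams are integers, all bounded by a polynomial in the size of $\varphi$.*

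*Proof.* **Step 1: clauses.** Write $[y,z,g]$ for the clause saying that the bits $y,z,g$ are not all equal. We may assume that $\varphi$ consists of NOR gates. Take a variable for each input and each gate, and two more variables $\top$ and $\bot$. Take the following clauses:

* $[z,\top,\bot]$ for each input $z$;
* $[\top,\top,\bot]$;
* $[y,z,g]$, $[y,g,\top]$ and $[z,g,\top]$ for each gate $g=\operatorname{NOR}(y,z)$;
* $[g,\bot,\bot]$ for the output $g$.

The solutions with $\top=1$ correspond bijectively to the satisfying assignments of $\varphi$. If there are $K$ clauses, put $m=3K+1$. Number the occurrences of variables $2,\dots,m$, clause by clause, and regard $1$ as one more occurrence of $\top$. The condition that all occurrences of each variable agree is a list of $J$ equalities, where $1\le J\le m$.

**Step 2: wires.** For $0\le j\le J$ take a family of $m$ nested bars $W^j_1,\dots,W^j_m$. Order their endpoints as follows.

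* First come the births of $W_1^0,\dots,W^0_m$, in this order.
* Then come blocks $1,\dots,J$. Block $j$ contains the deaths of the bars $W^{j-1}_i$, innermost first, with the birth of $W^j_i$ placed immediately before the death of $W^{j-1}_i$.
* Last come the deaths of the bars $W^J_i$, innermost first.

Give the endpoints in block $j$ switches with label $2j$, and give the last deaths switches with label $2J+2$.

Every crossing joins two endpoints in the same block. These crossings connect the block, since its first birth is adjacent to all its deaths and each birth is adjacent to the next death. By Lemma 5.1, the constraints between switches say exactly that all frames agree and that the two ends of each bar $W_i^j$ with $j\ge1$ have the same bit. We use the freedom to permute coordinates to make the common frame the identity. Each bar $W_i^j$ now carries one bit, namely that of its death.

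**Step 3: the first births.** For $k\in\mathbb Z/3$ define $u_k$ by
$$u_0=(0,1,2),\qquad u_1=(1,2,0),\qquad u_2=(2,0,1).$$
For $i\ge2$, give the birth of $W^0_i$ the plain terminal on $\{0,1,2\}$. Let the target of this bar be the set of entries of $u_2+\beta(2,0)$. Those entries are more than $R$ apart, so the constraint on a value $x$ and a bit $\varepsilon$ is the vector equation $x+\beta(2,\varepsilon)=u_2+\beta(2,0)$. That is, $x=u_{2-\varepsilon}$.

Give the birth of $W_1^0$ the plain terminal on $\{0,3,6\}$, and let the target be the set of entries of $(0,3,6)+\beta(2,1)$. The bit $1$ requires the value $(0,3,6)$. The bit $0$ would require $(1,1,7)$, which is not a value. So $W_1^0$ carries the bit $1$.

**Step 4: enforcing the clauses.** Let $y_0<y_1<y_2$ be the births of the three bars $W_i^0$ belonging to a clause, and let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be their bits. In a small neighborhood of $[y_0,y_2]$ add three bars $(g_i,h_i)$ with
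$$g_0<y_0<g_1<h_0<y_1<g_2<h_1<y_2<h_2 .$$
Give each $g_i$ the plain terminal on $\{0,3,6\}$ and each $h_i$ the plain terminal on $\{0,1,2\}$. The new edges, their targets, and the resulting constraints are as follows.

| edge | target | constraint |
|---|---|---|
| $(g_i,h_i)$ | $\{0,4,8\}$ | $x_{g_i}=3x_{h_i}$ |
| $(g_{i+1},h_i)$, $i=0,1$ | $\{2,3,7\}$ | $x_{g_{i+1}}/3\equiv x_{h_i}+(1,1,1)\pmod 3$ |
| $(y_i,h_i)$ | $\{1,2,3\}$ | $x_{h_i}=u_k$ for some $k\ne2-\varepsilon_i$ |

The first two constraints are read from base-$3$ digits. The third follows from Lemma 3.3 and Step 3. Together they say that $x_{h_i}=u_{k+i}$ and $x_{g_i}=3u_{k+i}$ for a single $k\in\mathbb Z/3$ with
$$k\notin\{2-\varepsilon_0,\ 1-\varepsilon_1,\ -\varepsilon_2\}.$$
There is no such $k$ when $\varepsilon_0\varepsilon_1\varepsilon_2$ is $000$ or $111$. Otherwise there is exactly one: $k=0$ for $001$ and $101$, $k=1$ for $010$ and $011$, and $k=2$ for $100$ and $110$. So the new bars enforce the clause and introduce no further choice.

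**Step 5: enforcing the equalities.** For all $i$ and all $j\geq1$, apply Lemma 5.2 to the birth of $W^j_i$ and the death of $W^{j-1}_i$. Now the bit of $W_i^j$ does not depend on $j$, and each block contains $8m$ endpoints, all with switches. Apply the lemma once more in block $j$ to impose the $j$th equality of Step 1.

The resulting bipartite graph is connected. The solutions of the pattern, up to permutation of coordinates, correspond bijectively to the satisfying assignments of $\varphi$. There are $O(m^2)$ endpoints and labels, so we may take $R=O(m^2)$ and $w=65R$. Proposition 4.3 gives a record $\rho$. By Lemma 2.5, $F=F^\rho/3$ proves the theorem for $N=3$. Both directions of the bijection are explicit: the germs are listed in Section 4, and the bits are read from the endpoints of the long bars.

**Step 6: more diagrams.** Let $L\ge1$ be an integer bounding the absolute values of the positions in $\rho$. For $N>3$, add the marks of the one-bar diagrams $\{(10^jL,10^jL+2)\}$, $1\le j\le N-3$. An edge from an endpoint of one of these bars to an endpoint to the left of that bar would have its midpoint where there is no mark. So in an admissible set with the enlarged record, each new bar is a component of a bipartite graph, and hence is an entire diagram. The other three diagrams have record $\rho$. Conversely, any admissible triple with record $\rho$ extends in this way. Lemma 2.5 completes the proof. ∎

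### 5.3. Existence and uniqueness of reconstructions

**Corollary 5.4.** *Fix $N\ge3$. The following hold, even if numbers are written in unary.*

1. *It is NP-complete to decide whether a given sequence of functions is the average landscape of an admissible set of $N$ diagrams. It is #P-hard to count these sets, and every nonnegative integer occurs as their number.*
2. *It is coNP-complete to decide whether a given admissible set of $N$ diagrams is the only such set with its average landscape.*

*Proof.* The endpoints of an admissible set are critical points of its average. Such a set is therefore a certificate of polynomial size, which gives membership in NP and coNP, respectively. The rest of (1) follows from Theorem 5.3.

For (2), given $\varphi(z_1,\dots,z_n)$, consider
$$(z_0\wedge\varphi)\vee(\neg z_0\wedge\neg z_1\wedge\dots\wedge\neg z_n).$$
The zero assignment satisfies this circuit, and Theorem 5.3 converts it into an admissible set. That set is the only one with its average exactly when $\varphi$ is unsatisfiable. ∎

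## 6. Hardness of approximate reconstruction

The triples constructed so far all lie close to the known diagram $D_0$. In this section we show that the longest bars can also be hard to recover. The *range* of a set of diagrams is the difference between its largest and smallest endpoints.

**Theorem 6.1.** *Suppose that a polynomial-time algorithm has the following property. Whenever its input is the average landscape of exactly one admissible triple $\{D_1,D_2,D_3\}$, it returns three diagrams whose bottleneck distances to $D_1,D_2,D_3$, in some order, are at most $1/2000$ of the range of the triple. Then NP = RP.*

*Proof.* By the theorem of Valiant and Vazirani [10], NP = RP if some polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one. Let $\varphi$ be such a circuit and let $z$ be one of its inputs. We show how to find the value of $z$.

Construct $\rho$ as in Theorem 5.3, with $[z,\top,\bot]$ as the first clause. Let $L\ge1$ be an integer bounding the absolute values of its positions. The first two endpoints of $D_0$ are the birth of $W_1^0$ and the point $g_0$ of this clause. Both have plain terminals, and each lies on only one edge. They give the six smallest endpoint marks $v_1<\dots<v_6$ of $\rho$. By Steps 3 and 4, the bars $(v_i,b_i)$ that start at these points can be computed from the pattern without solving it.

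Put $\Lambda=100L$ and $v_i'=-3^{6-i}\Lambda$. Obtain a separated record $\rho'$ from $\rho$ by moving the marks at $v_i$ and $\frac{v_i+b_i}2$ to $v_i'$ and $\frac{v'_i+b_i}2$. Replacing each $v_i$ by $v_i'$ preserves the order of all endpoints. So it takes an admissible triple with record $\rho$ to one with record $\rho'$.

Conversely, consider an admissible triple with record $\rho'$. Since $\{0,1,3,\dots,3^5\}$ is Sidon, the position of an edge determines which of the $v_i'$ are among its ends. Hence $v'_i$ lies on exactly one edge, the bar $(v_i',b_i)$. Moving these six points back gives an admissible triple with record $\rho$. Therefore exactly one admissible triple has average $F^{\rho'}/3$.

Each diagram in this triple has one birth among $v_1',v_2',v_3'$ and one among $v_4',v_5',v_6'$. Its other bars have length at most $2L$. By Steps 3 and 4, the diagram containing $v_1'=-243\Lambda$ also contains $v'_{4+k}$, where $k=1$ if $z=0$ and $k=2$ if $z=1$. Up to an error of $L$, its second longest bar thus has length $3\Lambda$ if $z=0$ and length $\Lambda$ if $z=1$.

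The range is at most $244\Lambda$, so the algorithm has bottleneck error less than $\Lambda/8$. Such an error changes the length of the longest and second longest bars of a diagram by less than $\Lambda/4$. So exactly one output diagram has a bar longer than $200\Lambda$, and its second longest bar is longer than $2\Lambda$ if and only if $z=0$. Repeating this for each input gives the satisfying assignment. ∎

## References

[1] C. Ayhan and T. Needham, *Equivalence of landscape and erosion distances for persistence diagrams*, arXiv:2506.21488.

[2] L. Betthauser, P. Bubenik and P. B. Edwards, *Graded persistence diagrams and persistence landscapes*, Discrete Comput. Geom. 67 (2022); arXiv:1904.12807.

[3] J. Bosboom, E. D. Demaine, M. L. Demaine, A. Hesterberg, R. Kimball and J. Kopinsky, *Path puzzles: discrete tomography with a path constraint is hard*, Graphs Combin. 36 (2020).

[4] P. Bubenik, *Statistical topological data analysis using persistence landscapes*, J. Mach. Learn. Res. 16 (2015), 77–102.

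[5] P. Bubenik, *The persistence landscape and some of its properties*, arXiv:1810.04963.

[6] R. J. Gardner, P. Gritzmann and D. Prangenberg, *On the computational complexity of reconstructing lattice sets from their X-rays*, Discrete Math. 202 (1999), 45–71.

[7] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[8] M. R. Garey, D. S. Johnson, G. L. Miller and C. H. Papadimitriou, *The complexity of coloring circular arcs and chords*, SIAM J. Algebraic Discrete Methods 1 (1980), 216–227.

[9] W. Unger, *On the k-colouring of circle-graphs*, STACS 88, Lecture Notes in Comput. Sci. 294, Springer, 1988.

[10] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. 47 (1986), 85–93.

[11] W. Zhao and P. Bubenik, *Continuous persistence landscapes*, arXiv:2512.00206.
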